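# Matrix-free Online Learning with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for matrices of bounded trace norm usually store a dense matrix, even when their decisions have low rank. We determine how much memory, and how many gradient–vector products, online convex optimization needs on this domain. In high dimension $n$, average regret $\varepsilon$ on smooth costs takes $\Theta(\varepsilon^{-2}\log n)$ rounds, $\Theta(\varepsilon^{-3}\log n)$ products and $\Theta(n\varepsilon^{-1}\log(1/\varepsilon))$ bits. For non-smooth costs, accessed through a smoothing, the last two quantities grow by a factor $1/\varepsilon$.

A single Frank-Wolfe algorithm attains all three bounds and computes no eigenvectors. With two products per round its regret grows as $T^{2/3}$ for smooth costs and $T^{3/4}$ for non-smooth costs. We prove that both rates are optimal.

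## 1. Introduction

Many learning problems, from collaborative filtering to the prediction of quantum measurements, are instances of online convex optimization over $n\times n$ matrices of bounded trace norm. Hazan & Kale (2012) showed that these problems do not require a full matrix decomposition in each round. Their Online Frank-Wolfe algorithm spreads the steps of a solver over time and keeps its iterate as an explicit convex combination of rank-one matrices.

Two costs remain. The algorithm needs the sum of all past gradients, which in general has $n^2$ entries, and it computes a top eigenvector in every round. Garber (2019) asked whether such costs can be avoided for *linear* cost functions, and this was recently answered positively (arXiv:2612.21107). We know of no corresponding answer for *convex* cost functions. In this paper we give one that is tight up to constant factors. A *product* below is one multiplication of a vector by a gradient of the current cost.

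**Theorem 1.1.** *Consider online convex optimization over the $n\times n$ spectrahedron or unit trace norm ball, against an oblivious adversary, with the parameters of Definition 2.1 equal to 1. For small enough $\varepsilon$ and $n\ge\varepsilon^{-8}$, expected regret $\varepsilon T$ takes the following resources:*

| | Rounds $T$ | Products in total | Bits of memory |
|---|---|---|---|
| *Smooth costs* | $\Theta\left(\frac{\log n}{\varepsilon^2}\right)$ | $\Theta\left(\frac{\log n}{\varepsilon^3}\right)$ | $\Theta\left(\frac{n}{\varepsilon}\log\frac1\varepsilon\right)$ |
| *Non-smooth costs* | $\Theta\left(\frac{\log n}{\varepsilon^2}\right)$ | $\Theta\left(\frac{\log n}{\varepsilon^4}\right)$ | $\Theta\left(\frac{n}{\varepsilon^2}\log\frac1\varepsilon\right)$ |

*One algorithm attains the three entries of a row simultaneously, in every dimension. Each entry is necessary even if the other two resources are unlimited.*

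Sections 4 and 5 prove matching bounds for general parameters as well. The theorem has three consequences.

**Learning takes no more space than the answer.** The memory lower bound holds for a single fixed cost, and counts only the bits needed to describe a near-minimizer. The same space, up to a constant, is enough to learn from adversarial costs in the optimal number of rounds.

**No eigenvector computations.** With $q\ge2$ products per round, the minimax regret on the spectrahedron in high dimension is

$$\Theta\left(\sqrt{T\log n}+T^{2/3}\Big(\frac{\log n}{q}\Big)^{1/3}\right)\quad\text{and}\quad\Theta\left(\sqrt{T\log n}+T^{3/4}\Big(\frac{\log n}{q}\Big)^{1/4}\right)\tag{1}$$

for smooth and non-smooth costs respectively. Earlier projection-free methods obtain the exponents $2/3$ and $3/4$ with an eigenvector computation per round. Two products suffice.

**Stochastic costs are no cheaper.** The lower bounds on products and memory use i.i.d. costs.

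### 1.1. Some Appropriate Cost Functions

**Losses of a linear measurement.** Let $f(X)=\ell(\langle A,X\rangle)$, where $\ell$ is convex and Lipschitz and $A$ has operator norm at most 1. This covers collaborative filtering, matrix sensing, and online learning of quantum states with real amplitudes (Aaronson et al., 2018). A product requires the scalar $\langle A,X\rangle$ and one multiplication by $A$.

**Euclidean costs.** Convex costs that are Lipschitz in the Frobenius norm, as assumed by Hazan & Kale (2012), belong to our non-smooth class. If they are also smooth in that norm, they belong to our smooth class.

**Regularized variance minimization.** Adding a linear term of bounded operator norm preserves both classes, however large its Frobenius norm is. Our hard instances have this form.

### 1.2. Discussion of Main Result

The usual reduction from convex to linear costs feeds a linear learner the gradient at its own decision. That reduction fails here. A learner that stores one vector is guaranteed to succeed only on inputs independent of its randomness, and the gradient at its own decision is not such an input.

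The Frank-Wolfe recursion removes this dependence. Its $j$-th boundary point is selected by the gradient at a combination of the first $j-1$ points. We give each boundary point its own linear learner, whose input then depends only on the learners before it. As in Online Frank-Wolfe, no subproblem is solved afresh: each boundary point advances by one cheap step as the costs change. The sparsity of the iterate becomes the memory bound. Our lower bounds show that each boundary point must be paid for in full, both in bits and in products.

The scope of the result is as follows. The guarantees hold in expectation, for costs fixed in advance. For non-smooth costs, products are taken with the gradient of a smoothing. The lower bound on products assumes that they are the only feedback, and it uses gradients of large Frobenius norm. The other two lower bounds allow the learner to see each cost in full.

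### 1.3. Related Work

The closest work is arXiv:2612.21107, which obtains nearly optimal regret for linear costs in linear memory by running Oja's (1982) iteration with a random step size. Our subroutine, Lemma 3.1, is a variant of that result, and we do not claim the linear case as a contribution. We prove the lemma because we need it without extra logarithmic factors and with few bits per coordinate. Its complex step size is suggested by the multivariate Golden-Thompson inequality of Sutter et al. (2017), and its averaging step is a form of Carleman's formula.

Matrix multiplicative weights has optimal regret on the spectrahedron (Tsuda et al., 2005). Allen-Zhu & Li (2017) and Carmon et al. (2019) reduce its running time but keep the cumulative matrix. Hazan & Minasyan (2020) obtain regret $T^{2/3}$ for smooth costs with one linear optimization per round. Yurtsever et al. (2017) study optimal storage for offline low-rank problems, with memory that grows with the number of measurements.

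Assigning an online learner to each step of an offline method is due to Streeter & Golovin (2008). It was applied to Frank-Wolfe by Beygelzimer et al. (2015) and Chen et al. (2018). Zhang et al. (2019) share the rounds of a block among the learners at random. We use both devices.

Aggarwal (2026), Sinha (2026) and Weibel et al. (2026) prove $T^{3/4}$ lower bounds when the domain is accessible only through linear optimization. Our domain is known, and we count accesses to the costs. Our lower bound on products borrows the planted model and the use of a determinant from Simchowitz et al. (2018), who study PCA of one fixed matrix. Our memory bound refines the sparsity lower bounds of Clarkson (2010) and Jaggi (2013) into a bound on bits.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural unless a base is shown, and $n\ge2$.

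**Online convex optimization.** The domain $\mathcal K$ is the spectrahedron $\mathcal S_n=\{X\succeq0:\operatorname{tr}X=1\}$ or the ball $\mathcal B_n=\{X\in\mathbb R^{n\times n}:\|X\|_*\le1\}$. Convex costs $f_1,\dots,f_T$ are fixed in advance. The learner plays $X_t\in\mathcal K$ before it has access to $f_t$, and

$$\text{Regret}=\sum_{t=1}^T f_t(X_t)-\min_{X\in\mathcal K}\sum_{t=1}^T f_t(X).$$

On $\mathcal S_n$, gradients are symmetric matrices.

**Definition 2.1.** *A convex function $f$ is $(G,\beta)$-smooth if for all $X,Y\in\mathcal K$,*

$$\|\nabla f(X)\|\le G,\qquad f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\beta\|Y-X\|_*^2.$$

*It is $(G,L)$-smoothable if for every $\delta>0$ it comes with a $(G,L/\delta)$-smooth function $f^\delta$ such that $|f-f^\delta|\le L\delta$ on $\mathcal K$.*

By non-smooth costs we mean smoothable ones, a notion from Nesterov (2005) and Beck & Teboulle (2012). A convex function that is $L$-Lipschitz in the Frobenius norm is $(L,L)$-smoothable through its Moreau envelope $\min_Z\{f(Z)+(L/\delta)\|X-Z\|_F^2\}$. For $\ell(\langle A,X\rangle)$ it suffices to take the envelope of the scalar function $\ell$.

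**Products and memory.** After playing $X_t$, the learner may adaptively request products $\nabla f_t(Y)v$, with $Y\in\mathcal K$ and $v\in\mathbb R^n$. For non-smooth costs it requests $\nabla f_t^\delta(Y)v$. On $\mathcal B_n$ it may also multiply by the transposed gradient. Past costs cannot be accessed.

A learner uses $Q$ products if no run makes more than $Q$ requests. It uses $M$ bits if it carries only an $M$-bit state between rounds, so that $X_t$ is a function of this state, of $t$, and of fresh randomness. Work within a round is unrestricted. Our algorithm passes $Y$ in factored form and needs only $O(n)$ real registers of temporary space.

**From the ball to the spectrahedron.** The map $Z\mapsto2Z_{12}$, where $Z_{12}$ is the upper right block, sends $\mathcal S_{2n}$ onto $\mathcal B_n$ (Jaggi & Sulovský, 2010). Its adjoint sends $A$ to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ and preserves the operator norm. Hence composing a cost with this map preserves $G$, $\beta$ and $L$, and a product for the composed cost takes two products for the original. We therefore give the algorithm for $\mathcal S_n$ only.

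## 3. Algorithm and Analysis

### 3.1. Algorithm

The algorithm divides time into $m$ blocks of length $B$. We assume $T\ge m$ and set $f_t=0$ for $T<t\le mB$. Note that $mB\le2T$.

---
**Algorithm 1** Matrix-free Frank-Wolfe

---
1. Input: $N\ge1$ and $\eta\in(0,1/4]$. Set $m=\lceil\log(en)/\eta^2\rceil$ and $B=\lceil T/m\rceil$.
2. Start $N$ independent trackers (Algorithm 2). Fix a rank-one $Y^0\in\mathcal S_n$.
3. **For** each block $b=1,\dots,m$:
   - Let $V_b^j$ be the current output of tracker $j$. Set $Y_b^0=Y^0$ and $Y_b^j=\frac{j-1}{j+1}Y_b^{j-1}+\frac2{j+1}V_b^j$. These matrices stay fixed during the block.
   - Draw a shift $s_b$ uniformly from $\{0,\dots,B-1\}$.
   - In each round $t$ of the block, play $Y_b^N$. Then update every tracker $j$ such that $j+s_b\equiv t\pmod B$ with the matrix $A_b^j=-\nabla f_t(Y_b^{j-1})/G$.

---

A tracker stores one complex vector. Let $\sigma=\eta/\sqrt n$ and $\nu=\sigma\eta^2/2$. The operation $\operatorname{round}$ moves the real and imaginary part of each coordinate to an adjacent multiple of $\nu$, independently and without bias.

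---
**Algorithm 2** Tracker

---
1. Let $J=32m^2$. Draw $\alpha\in\{\pi/J,2\pi/J,\dots,(J-1)\pi/J\}$ with probability $(2/J)\sin^2\alpha$. Set $z=z(\alpha)=\eta(\sin\alpha+\mathrm i\cos\alpha)$.
2. Draw $u_1$ uniformly from the unit sphere of $\mathbb C^n$, and store $w_1=\operatorname{round}(u_1)$.
3. **For** $b=1,\dots,m$:
   - Output $V_b=\operatorname{Re}(w_bw_b^*)/\|w_b\|^2$.
   - On update with $A_b$, compute $y_b=(I+zA_b)w_b+\sigma\xi_b$, where $\xi_b$ is a fresh standard complex Gaussian vector.
   - Let $u_{b+1}=y_b/\|y_b\|$, and store $w_{b+1}=\operatorname{round}(u_{b+1})$.

---

Each $V_b$ lies in $\mathcal S_n$ and has rank at most two. An update takes two real products. No matrix is ever formed explicitly.

### 3.2. Analysis

All our upper bounds are instances of the following theorem.

**Theorem 3.1.** *For $(G,\beta)$-smooth costs, Algorithm 1 satisfies*

$$\mathbf E[\text{Regret}]\le\Big(\frac{16\beta}{N+1}+12\eta G\Big)T.$$

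*It uses at most $2Nm$ products in total, at most $2\lceil Nm/T\rceil$ in any round, and $O(Nn\log(1/\eta)+\log T)$ bits.*

*Proof.* Let $X^*$ minimize the total cost. Fix a round $t\le T$ in block $b$, and put

$$\Delta_j=f_t(Y_b^j)-f_t(X^*),\qquad R_{t,j}=\langle\nabla f_t(Y_b^{j-1}),V_b^j-X^*\rangle,\qquad\gamma_j=\frac2{j+1}.$$

The domain has diameter 2 in trace norm. Smoothness and then convexity give

$$\Delta_j\le\Delta_{j-1}+\gamma_j\langle\nabla f_t(Y_b^{j-1}),V_b^j-Y_b^{j-1}\rangle+4\beta\gamma_j^2\le(1-\gamma_j)\Delta_{j-1}+\gamma_jR_{t,j}+4\beta\gamma_j^2.$$

Multiplying by $j(j+1)/2$ and telescoping, we get

$$f_t(Y_b^N)-f_t(X^*)\le\sum_{j=1}^N\frac{2j}{N(N+1)}R_{t,j}+\frac{16\beta}{N+1}.\tag{2}$$

The weights in (2) sum to one, so it remains to bound $\mathbf E\sum_tR_{t,j}$ for each $j$. In padded rounds $R_{t,j}=0$.

The matrices $V_b^j$ and $Y_b^{j-1}$ are determined before $s_b$ is drawn, and tracker $j$ is updated in a uniformly random round of the block. Therefore

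$$\mathbf E\sum_tR_{t,j}=BG\,\mathbf E\sum_{b=1}^m\langle A_b^j,X^*-V_b^j\rangle.\tag{3}$$

By induction on $j$, the whole sequence $(V_b^j)_b$ is a function of the shifts and the randomness of trackers $1,\dots,j$. Hence $(A_b^j)_b$ is a function of the shifts and the randomness of trackers $1,\dots,j-1$. Conditioned on these, tracker $j$ faces a fixed sequence. Lemma 3.1 below bounds (3) by

$$BG\Big(\frac{\log(en)}\eta+5\eta m\Big)\le6\eta GmB\le12\eta GT.$$

Each tracker is updated once per block, and at most $\lceil N/B\rceil\le\lceil Nm/T\rceil$ trackers are updated in one round. This gives the product counts.

Rounding moves a vector by at most $\nu\sqrt{2n}\le\eta^3$. So $w_b/\nu$ consists of $2n$ integers whose root mean square is $O(\eta^{-3})$. By concavity of the logarithm, their self-delimiting binary codes have total length $O(n\log(1/\eta))$. For each tracker we store two such vectors, the one in use and the updated one, and $O(\log m)$ bits for $\alpha$. The shift takes $O(\log T)$ bits. $\square$

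**Lemma 3.1.** *For any fixed real symmetric $A_1,\dots,A_m$ of operator norm at most 1, Algorithm 2 satisfies*

$$\lambda_{\max}\Big(\sum_bA_b\Big)-\mathbf E\sum_b\langle A_b,V_b\rangle\le\frac{\log(en)}\eta+5\eta m.$$

*Proof.* Let $\lambda$ be the eigenvalue in the statement and $v$ a real unit eigenvector for it. Define row vectors $p_{m+1}=v^\top$ and $p_b=p_{b+1}(I+zA_b)$. The ratio $\|p_b\|/\|p_{b+1}\|$ lies in $[1-\eta,1+\eta]$. Write

$$\varphi(z)=\log\|p_1\|,\qquad x=\operatorname{Re}z>0,\qquad a_b=\langle A_b,V_b\rangle=\frac{w_b^*A_bw_b}{\|w_b\|^2}.$$

*A fixed step size.* Condition on $z$, and let $\Psi_b=\mathbf E\log|p_bu_b|$. Then $\Psi_{m+1}\le0$. For a standard complex Gaussian scalar $\zeta$, the variable $|\zeta|^2$ is exponential with mean 1, so $\mathbf E\log|\zeta|^2\ge-1$ and $\mathbf E|\zeta|^{-1}=\sqrt\pi$. Writing $u_1$ as a normalized Gaussian vector and using Jensen's inequality gives

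$$\Psi_1\ge\varphi(z)-\tfrac12\log(en).$$

For $s>0$ and $a\in\mathbb C$, averaging over the phase of $\zeta$ gives

$$\mathbf E\log|a+s\zeta|=\mathbf E\log\max\{|a|,s|\zeta|\}.$$

This function of $a$ is at least $\log|a|$ and is $(\sqrt\pi/s)$-Lipschitz. We apply these two facts, with $s=\sigma\|p_{b+1}\|$, to

$$p_{b+1}y_b=p_bu_b+p_b(w_b-u_b)+\sigma p_{b+1}\xi_b.$$

Given $u_b$, the rounding errors are independent and centered, so $\mathbf E|p_b(w_b-u_b)|\le\nu\|p_b\|/\sqrt2$. It follows that

$$\mathbf E\log|p_{b+1}y_b|\ge\Psi_b-\sqrt{\pi/2}\,(1+\eta)\frac\nu\sigma\ge\Psi_b-\eta^2.$$

Next, $\|w_b\|^2\le(1+\eta^3)^2\le1+\eta^2$, so

$$\mathbf E\big[\|y_b\|^2\mid w_b\big]\le\|w_b\|^2(1+2xa_b+\eta^2)+\eta^2\le1+2xa_b+4\eta^2.$$

Thus $\mathbf E\log\|y_b\|\le x\mathbf Ea_b+2\eta^2$, and $\Psi_{b+1}\ge\Psi_b-x\mathbf Ea_b-3\eta^2$. Summing over $b$,

$$\mathbf E\Big[\sum_ba_b\Bigm|z\Big]\ge\frac{\varphi(z)-\frac12\log(en)-3\eta^2m}{x}.\tag{4}$$

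*Averaging over the semicircle.* The vector $p_1$ is a polynomial in $z$ with no zero in $|z|<1$. So $\psi(z)=\varphi(z)+\frac m2\operatorname{Re}(z^2)$ is continuous and subharmonic there. Since $\|I+\mathrm iyA_b\|\le\sqrt{1+y^2}$ for real $y$, we have $\psi\le0$ on the imaginary axis. On the real axis, $\psi(z)=\lambda z+O(z^2)$.

For $\kappa>0$, consider $\max\{\psi(z),-\kappa\operatorname{Re}z\}$ on the right half of the circle $|z|=\eta$. It is continuous and vanishes at $\pm\mathrm i\eta$. Extend it to the whole circle by odd reflection in the imaginary axis, and let $\chi$ be its harmonic extension to the disc. Then $\chi$ vanishes on the imaginary axis. The maximum principle gives $\psi\le\chi$ on the right half-disc, with equality at $0$. Differentiating at $0$ along the positive real axis, and using the Poisson formula,

$$\lambda\le\partial_x\chi(0)=\frac2{\pi\eta}\int_0^\pi\chi(z(\alpha))\sin\alpha\,d\alpha.$$

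Let $\kappa\to\infty$. Since $\int_0^\pi\operatorname{Re}(z(\alpha)^2)\sin\alpha\,d\alpha=2\eta^2/3$, we obtain

$$\frac2{\pi\eta}\int_0^\pi\varphi(z(\alpha))\sin\alpha\,d\alpha\ge\lambda-\frac{2\eta m}{3\pi}.\tag{5}$$

*Passing to the grid.* As a function of $\alpha$, $\|p_1\|^2$ is a trigonometric polynomial of degree at most $m$. So $\varphi(z(\alpha))$ has at most $2m+1$ monotone pieces on $[0,\pi]$. Also $|\varphi|\le2\eta m$. The integrand in (5) therefore has total variation at most $16\eta m^2$.

Now $\mathbf E[\varphi(z)/x]$ is the Riemann sum, with mesh $\pi/J$, of the left side of (5). Its error is at most $32m^2/J=1$. Moreover,

$$\mathbf E[1/x]=\frac2{J\eta}\cot\frac\pi{2J}\le\frac4{\pi\eta}.$$

Taking expectations in (4) gives

$$\lambda-\mathbf E\sum_ba_b\le1+\frac{2\log(en)}{\pi\eta}+\Big(\frac2{3\pi}+\frac{12}\pi\Big)\eta m,$$

which implies the lemma because $\eta\le1/4$. $\square$

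## 4. Regret Bounds

### 4.1. Smooth Costs

**Theorem 4.1.** *Let the costs be $(G,\beta)$-smooth, $0<\varepsilon\le\min\{G,\beta\}$, and $T\ge576G^2\log(en)/\varepsilon^2$. Expected regret $\varepsilon T$ is attained with*

$$O\Big(\frac{\beta G^2\log n}{\varepsilon^3}\Big)\text{ products}\quad\text{and}\quad O\Big(\frac{\beta n}\varepsilon\log\frac{2G}\varepsilon+\log T\Big)\text{ bits}.$$

*Proof.* Apply Theorem 3.1 with $\eta=\varepsilon/(24G)$ and $N=\lceil32\beta/\varepsilon\rceil$. $\square$

### 4.2. Non-smooth Costs

**Theorem 4.2.** *Let the costs be $(G,L)$-smoothable, $0<\varepsilon\le\min\{G,L\}$, and $T\ge576G^2\log(en)/\varepsilon^2$. Expected regret $\varepsilon T$ is attained with*

$$O\Big(\frac{L^2G^2\log n}{\varepsilon^4}\Big)\text{ products}\quad\text{and}\quad O\Big(\frac{L^2n}{\varepsilon^2}\log\frac{2G}\varepsilon+\log T\Big)\text{ bits}.$$

*Proof.* Run Algorithm 1 on the functions $f_t^\delta$ with $\delta=\varepsilon/(8L)$. They are $(G,8L^2/\varepsilon)$-smooth. With $\eta=\varepsilon/(24G)$ and $N=\lceil512L^2/\varepsilon^2\rceil$, Theorem 3.1 bounds their expected regret by $3\varepsilon T/4$. Returning to $f_t$ adds at most $2L\delta T=\varepsilon T/4$. $\square$

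### 4.3. A Fixed Number of Products per Round

**Theorem 4.3.** *On $\mathcal S_n$, with $G=\beta=L=1$, the upper bounds in (1) hold for all $n$, $T$ and $q\ge2$.*

*Proof.* Let $d=3$ for smooth costs and $d=4$ for non-smooth costs, and put

$$\varepsilon_0=\max\Big\{\sqrt{\frac{\log n}T},\ \Big(\frac{\log n}{qT}\Big)^{1/d}\Big\}.\tag{6}$$

Take $\varepsilon=C\varepsilon_0$ for a large constant $C$. If $\varepsilon>1$ there is nothing to prove, since the regret never exceeds $2T$. Otherwise Theorem 4.1 or 4.2 applies, and $Nm=O(\varepsilon^{-d}\log n)$ is at most $\lfloor q/2\rfloor T$. So no round uses more than $q$ products. $\square$

## 5. Lower Bounds

We let the learner play anywhere in $\mathcal B_n$ and choose the comparator in $\mathcal S_n$. The bounds then hold for both domains. Put

$$r=\beta/\varepsilon\ \text{ for smooth costs},\qquad r=L^2/\varepsilon^2\ \text{ for non-smooth costs}.$$

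Throughout this section, $\varepsilon\le c\min\{G,\beta\}$ or $\varepsilon\le c\min\{G,L\}$ respectively, for a small absolute constant $c>0$. Call a learner *$\varepsilon$-accurate* if, for its horizon $T$, its expected regret is at most $\varepsilon T$ on every sequence of costs in the class. The horizon is arbitrary. In the proofs we rescale so that $G=1$.

### 5.1. A Penalty on Low Rank

Let $\theta=16\varepsilon$. Set $k=\lfloor\beta/\theta\rfloor$ in the smooth case and $k=\lfloor L^2/\theta^2\rfloor$ in the non-smooth case. Then $r/512\le k\le r/16$. Define

$$\mathcal Z=\{Z\in\mathbb R^{n\times n}:\|Z\|\le\theta,\ \|Z\|_F^2\le\theta^2k/4\},$$

$$H(X)=\max_{Z\in\mathcal Z}\langle Z,X\rangle,\qquad H_\mu(X)=\max_{Z\in\mathcal Z}\Big\{\langle Z,X\rangle-\frac{\|Z\|_F^2}{4\mu}\Big\}.$$

The gradient of $H_\mu$ at $X$ is the Euclidean projection of $2\mu X$ onto $\mathcal Z$, which is symmetric when $X$ is. Hence $H_\mu$ is $(\theta,\mu)$-smooth. Also $0\le H-H_\mu\le\theta^2k/(16\mu)$.

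In the smooth case let $h=H_\beta$. In the non-smooth case let $h=H$, with smoothings $h^\delta=H_{L/\delta}$. In both cases $h(X)-\langle A,X\rangle$ belongs to the class whenever $A$ is symmetric and $\|A\|\le1-\theta$. For $X\in\mathcal B_n$ and any orthogonal projector $P$ of rank $k$,

$$0\le h(X)\le\theta,\qquad h(X)\ge H(X)-\theta/16,\qquad h(P/k)\le\theta/2.\tag{7}$$

The last inequality is Cauchy-Schwarz. From now on $P=UU^\top$, where $U$ is a uniformly random $n\times k$ matrix with orthonormal columns. The learner knows $h$ but not $P$.

### 5.2. Products

**Theorem 5.1.** *If $n\ge r^2(G/\varepsilon)^4$, every $\varepsilon$-accurate learner uses $\Omega(rG^2\varepsilon^{-2}\log n)$ products.*

*Proof.* Suppose a learner uses $Q\le2^{-17}k\theta^{-2}\log n$ products. The assumption on $n$ gives $k/\theta^2\le\sqrt n$. In particular $Q\le n/8$, $k\le n/32$ and $n\ge256$.

Let $\tau=1/10$ and $W_t=\tau(\Gamma_t+\Gamma_t^\top)/\sqrt{2n}$, where the $\Gamma_t$ are independent matrices with i.i.d. standard normal entries. The bound $\Pr[\|\Gamma_t\|>3\sqrt n]\le e^{-n/2}$ (Davidson & Szarek, 2001) gives $\Pr[\|W_t\|>1/2]\le e^{-n/2}$. Let $\widetilde W_t=W_t\mathbf 1\{\|W_t\|\le1/2\}$, and take

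$$f_t(X)=h(X)-\langle\theta P+\widetilde W_t,X\rangle.$$

Given $P$, these costs are i.i.d. with mean $\bar f(X)=h(X)-\theta\langle P,X\rangle$. By (7), $\bar f(P/k)\le-\theta/2$. Since $\widetilde W_t$ is centered and independent of $(P,X_t)$,

$$\mathbf E[\text{Regret}]\ge\sum_t\big(\mathbf E\bar f(X_t)+\theta/2\big).\tag{8}$$

We may fix the learner's randomness. Consider the *ideal run*, in which $W_t$ replaces $\widetilde W_t$. If the learner is undefined on such answers, extend it arbitrarily within its budget. The two runs agree unless some queried round has $\|W_t\|>1/2$. Whether round $t$ is queried is independent of $W_t$, and at most $Q$ rounds are queried. So the runs differ with probability at most $Qe^{-n/2}$. As $-\theta\le\bar f\le2\theta$, passing to the ideal run changes $\mathbf E\bar f(X_t)$ by at most $\theta/16$.

Since $h$ is known, a product in the ideal run amounts to a query $v\mapsto A_tv$, where $A_t=\theta P+W_t$. By linearity we may take the queries within each round to be orthonormal. We append queries to extra independent rounds so that exactly $Q$ are made. Let $\Pi$ project onto the span of all query vectors and answers.

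Lemma 5.1 below shows that, given the transcript, the mean of $P-\Pi P\Pi$ has operator norm at most $2k/n$. Every $X_t$ is a function of the transcript, so

$$\mathbf E\langle P,X_t\rangle\le\mathbf E\langle\Pi P\Pi,X_t\rangle+1/16.$$

By Lemma 5.2 and Markov's inequality,

$$\Pr[\operatorname{tr}(\Pi P\Pi)>k/4]\le\frac{6480\,\theta^2Q}{k\log n}\le\frac1{16}.$$

Outside this event $\theta\Pi P\Pi\in\mathcal Z$, because the eigenvalues of $\Pi P\Pi$ lie in $[0,1]$. Then $\theta\langle\Pi P\Pi,X_t\rangle\le H(X_t)$. On the event, the left side is at most $\theta$. Therefore $\theta\,\mathbf E\langle P,X_t\rangle\le\mathbf EH(X_t)+\theta/8$.

By (7), $\mathbf E\bar f(X_t)\ge-3\theta/16$ in the ideal run, and so $\mathbf E\bar f(X_t)\ge-\theta/4$ in the true run. By (8), the expected regret is at least $\theta T/4>\varepsilon T$. Thus the learner fails on some fixed sequence. $\square$

**Lemma 5.1.** *At any stage of the ideal run, let $S$ be the span of the queries and answers so far, and $\Pi_S$ its projector. Then*

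$$\mathbf E[P-\Pi_SP\Pi_S\mid\text{transcript}]=a(I-\Pi_S)\quad\text{for some }a\in[0,2k/n].$$

*Proof.* Consider a query $v$ in round $t$, and let $\Pi'$ project onto the span of the earlier queries of that round. The vector $\Pi'A_tv$ is already known, because $A_t$ is symmetric.

The law of $W_t$ is orthogonally invariant, and its entries on and above the diagonal are independent. By induction on the queries, its compression to the range of $I-\Pi'$ is a fresh matrix of the same kind, given $U$ and the past (see also Simchowitz et al., 2018). Under this conditioning,

$$(I-\Pi')A_tv=\theta(I-\Pi')Pv+g,\qquad g\sim N\Big(0,\frac{\tau^2}n(I-\Pi'+vv^\top)\Big).\tag{9}$$

The likelihood of $U$ given the transcript is the product of these Gaussian densities.

Let $R$ be orthogonal and fix $S$ pointwise. Replacing $U$ by $RU$ multiplies each mean in (9) by $R$. Since $R$ fixes each observed vector and commutes with each covariance, the likelihood is unchanged. The prior is also invariant, and hence so is the posterior.

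Averaging $RPR^\top$ over all such $R$ removes the off-diagonal blocks of $P$ and makes its block on $S^\perp$ a multiple of the identity. That block has trace at most $k$, and $\dim S^\perp\ge n-2Q\ge n/2$. $\square$

**Lemma 5.2.** *At the end of the ideal run, $\mathbf E\operatorname{tr}(\Pi P\Pi)\le1620\,\theta^2Q/\log n$.*

*Proof.* Let $\rho=n^{-1/2}$, so that $k/(n\rho)\le\theta^2$. For a subspace $S$, define

$$K=U^\top\Pi_SU,\qquad\Phi(S)=\log\det(I+K/\rho),\qquad|y|_K^2=y^\top(K+\rho I)^{-1}y.$$

Initially $\Phi=0$. Adjoining a unit vector $e\perp S$ increases $\Phi$ by $\log(1+|U^\top e|_K^2)\le|U^\top e|_K^2$. We process a query by adjoining first its vector and then its answer.

*The query vector.* If $v\notin S$, the new direction $e$ is determined by the transcript. By Lemma 5.1 the expected increase is at most

$$\mathbf E[e^\top Pe]/\rho\le2k/(n\rho)\le2\theta^2.$$

*The answer.* Now $S$ contains $v$ and all earlier queries. Condition on $U$ and the past. By (9), the new direction is $y/\|y\|$, where

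$$y=\theta(I-\Pi_S)Pv+g',\qquad g'\sim N\Big(0,\frac{\tau^2}n(I-\Pi_S)\Big).$$

Thus $U^\top y=\theta(I-K)U^\top v+U^\top g'$.

Since $v$ is a unit vector in $S$, we have $U^\top vv^\top U\preceq K$, and so $|U^\top v|_K\le1$. The matrix $I-K$ commutes with $K$ and has eigenvalues in $[0,1]$. It therefore does not increase $|\cdot|_K$. Hence

$$|U^\top y|_K^2\le2\theta^2+2\|U^\top g'\|^2/\rho.$$

Let $g''$ be the component of $g'$ orthogonal to $S+\operatorname{range}(U)$. It is also the component of $y$ in that space, so $\|y\|\ge\|g''\|$. It is independent of $U^\top g'$, and is an isotropic Gaussian in dimension $d\ge n-2Q-k\ge n/2$. Consequently

$$\mathbf E\|g''\|^{-2}=\frac n{\tau^2(d-2)}\le\frac4{\tau^2},\qquad\mathbf E\|U^\top g'\|^2\le\frac{\tau^2k}n.$$

The expected increase is at most $8\theta^2/\tau^2+8k/(n\rho)\le808\,\theta^2$.

After $Q$ queries, $\mathbf E\Phi\le810\,\theta^2Q$. For $\lambda\in[0,1]$, concavity gives $\log(1+\lambda/\rho)\ge\lambda\log(1+1/\rho)\ge\frac\lambda2\log n$. So $\Phi\ge\frac12\operatorname{tr}(K)\log n$. Finally, $\operatorname{tr}K=\operatorname{tr}(\Pi P\Pi)$. $\square$

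### 5.3. Memory

**Theorem 5.2.** *If $n\ge r$, every $\varepsilon$-accurate learner uses $\Omega(rn\log(G/\varepsilon))$ bits, even if it sees each cost in full after playing.*

*Proof.* Use the cost $f(X)=h(X)-\frac12\langle P,X\rangle$ in every round. By accuracy and (7), some round $t$ satisfies $\mathbf Ef(X_t)\le-\frac12+\frac\theta2+\frac\theta{16}$. Both terms of

$$D(X)=\tfrac12(1-\langle P,X\rangle)+H(X)$$

are nonnegative on $\mathcal B_n$, and (7) gives $\mathbf ED(X_t)\le5\theta/8$. By Markov's inequality, $D(X_t)\le3\theta/4$ with probability at least $1/6$.

Given the fresh randomness that produces $X_t$, an $M$-bit learner chooses among at most $2^M$ matrices, and this list is independent of $P$. Lemma 5.3 and a union bound give $2^M(2048\theta)^{nk/16}\ge1/6$. For small enough $c$, this is the stated bound. $\square$

**Lemma 5.3.** *If $\theta<1/2048$ and $k\le n/4$, then every fixed $X\in\mathcal B_n$ satisfies $\Pr[D(X)\le3\theta/4]\le(2048\theta)^{nk/16}$.*

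*Proof.* Fix a singular value decomposition $X=\sum_{i=1}^n\sigma_ia_ib_i^\top$. Suppose $D(X)\le3\theta/4$. Let $\mathcal I=\{i:\|Pa_i\|\ge1-8\theta\}$ and $s=\sum_{i\in\mathcal I}\sigma_i$. Then

$$1-\tfrac32\theta\le\langle P,X\rangle\le s+(1-8\theta)(1-s),$$

so $s\ge13/16$. If $|\mathcal I|\le k/4$, then $\theta\sum_{i\in\mathcal I}a_ib_i^\top\in\mathcal Z$ and $H(X)\ge\theta s>3\theta/4$, a contradiction. So at least $l=\lceil k/4\rceil$ of the vectors $a_i$ have squared distance at most $16\theta$ from the range of $P$.

Fix $l$ indices. By symmetry we may regard $P$ as fixed and the $l$ vectors as a uniformly random orthonormal frame. Given its predecessors, each vector is uniform on the unit sphere of their orthogonal complement. Projecting the range of $P$ into that complement can only bring it closer to the vector, and yields a subspace of dimension at most $k$.

Represent the vector as a normalized standard Gaussian. Its conditional probability of being close is then at most $\Pr[\|g_2\|^2\le32\theta\|g_1\|^2]$, where $g_1$ and $g_2$ are independent standard Gaussian vectors of dimensions $k$ and $d\ge n-2k\ge n/2$. This probability is at most

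$$\mathbf E\exp\Big(\frac{\|g_1\|^2}4-\frac{\|g_2\|^2}{128\theta}\Big)=2^{k/2}\Big(1+\frac1{64\theta}\Big)^{-d/2}\le(128\theta)^{n/4}.$$

There are at most $n^l\le16^{nl/4}$ choices of indices. The total probability is therefore at most $(2048\theta)^{nl/4}$. $\square$

### 5.4. Rounds

The last bound is the classical one for prediction with expert advice. We include its short proof.

**Theorem 5.3.** *Every $\varepsilon$-accurate learner has $T\ge G^2\lfloor\log_2n\rfloor/(4\varepsilon^2)$.*

*Proof.* Let $l=\min\{T,\lfloor\log_2n\rfloor\}$, and split the rounds into $l$ groups of size at least $T/(2l)$. Label $2^l$ coordinates by the vectors $s\in\{\pm1\}^l$. In round $t$ of group $j$, use the diagonal linear cost with entry $\zeta_ts_j$ at coordinate $s$ and zero elsewhere, where the $\zeta_t$ are independent uniform signs.

The learner's expected cost is zero. By Khintchine's inequality, the best coordinate has expected cost at most $-l\sqrt{T/(4l)}$. Thus $\varepsilon\ge\frac12\sqrt{l/T}$. Since $\varepsilon<1/2$, we must have $l=\lfloor\log_2n\rfloor$, and the claim follows. $\square$

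Theorems 4.1, 4.2 and 5.1–5.3 together prove Theorem 1.1. They also give the lower bounds in (1) whenever $CT^4\le n\le e^T$, for a large constant $C$. Indeed, let $\varepsilon$ be a small constant multiple of $\varepsilon_0$ in (6). Then $\varepsilon\le c$ and $n\ge\varepsilon^{-8}$, and an $\varepsilon$-accurate learner with $qT$ products would contradict Theorem 5.1 or Theorem 5.3.

## 6. Conclusions and Open Problems

We have determined, up to constant factors, the rounds, products and memory needed for online convex optimization over matrices of bounded trace norm in high dimension. A Frank-Wolfe combination of slowly updated vectors is optimal in all three at once.

Several questions remain. We do not know whether the non-smooth product bound can be attained with subgradients alone, without access to a smoothing. Our lower bound on products does not cover gradients bounded in Frobenius norm, and fewer products may suffice for them. Finally, a learner that sees a measurement and predicts only its outcome need not describe a matrix. Our upper bounds apply to such a learner, but its optimal memory is open.
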